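\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\tpose}{^\top}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\sample}[1]{\vect{\xi}^{(#1)}}
\newcommand{\mean}{\vect{\mu}}
\newcommand{\var}{\mat{\Sigma}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{\bf A Rank Proof of the Multivariate Empirical Chebyshev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Chebyshev inequality has a multivariate form, due to Stellato, Van Parys and Goulart, in which the mean and covariance are computed from a finite sample. We give a short proof of this result, with the same constant and the same rounding. The outlying samples define a matrix whose rank is at most the dimension, and one application of the Cauchy--Schwarz inequality to its trace bounds their number. The proof needs no whitening of the data and no update formula for a covariance matrix or its inverse.
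\end{abstract}

\section{Introduction}

The Chebyshev inequality controls the tails of a distribution through its first two moments. For a random vector $\vect{\xi}\in\mathbb{R}^n$ with mean $\mean$ and nonsingular covariance $\var$, and for $\lambda>0$, it reads
\begin{equation}\label{eq:population}
\Prob\left((\vect{\xi}-\mean)\tpose\var^{-1}(\vect{\xi}-\mean)\geq\lambda^2\right)
\leq\min\left\{1,\frac{n}{\lambda^2}\right\};
\end{equation}
see \citet{Chen} and \citet{NavarroProof}. When the moments are unknown, one would like a similar guarantee for a new sample in terms of the empirical moments of $N$ earlier ones. \citet{Saw} obtained such a bound for $n=1$, and \citet{Stellato} extended it to every dimension.

The multivariate proof works with two Mahalanobis distances. It whitens the data using the covariance of all $N+1$ samples and counts the whitened vectors of large norm. The theorem, however, concerns the covariance of the first $N$ samples. Passing from one distance to the other takes up most of the argument: it uses the recurrences of \citet{Welford} for the mean and covariance, the Sherman--Morrison formula for the inverse, and a nonlinear change of threshold. The counting step can be rephrased in terms of leverages \citep[Theorem~11.1]{Ding}, but these also refer to all $N+1$ samples, so the conversion remains. Rank-one updates likewise appear in the related conformal ellipsoids of \citet{Henderson}. We are not aware of a published proof simpler than the original.

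In this paper we count the outliers directly, so that the second distance is never introduced and there is nothing to convert. Each outlier supplies an affine function that equals one at that sample and is small in mean square on the others. The centered values of these functions form a matrix with a large diagonal and rank at most $n$, and this limits the number of outliers.

The ingredients are known. The reduction to counting by symmetry is that of \citet{Saw} and \citet{Stellato}. The affine functions use the discriminant direction of \citet{Fisher}, which is the direction in which a point is most outlying \citep[Proposition~2.1]{Debruyne}. Bounding a rank through the trace and the sum of squared entries is a standard device in combinatorics, surveyed by \citet{Alon}. Our contribution is the observation that together they give exactly the bound of \citet{Stellato}.

\section{Main Results}

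We first fix the notation.

\begin{definition}
Let $N\geq2$. The \emph{empirical mean} and \emph{unbiased empirical covariance} of $\sample{1},\dots,\sample{N}\in\mathbb{R}^n$ are
\[
\mean_N\coloneqq\frac1N\sum_{j=1}^N\sample{j},\qquad
\var_N\coloneqq\frac1{N-1}\sum_{j=1}^N(\sample{j}-\mean_N)(\sample{j}-\mean_N)\tpose.
\]
\end{definition}

The result to be proved is Theorem~2.1 of \citet{Stellato}. We state it for exchangeable samples, meaning that their joint law is invariant under permutations. No moments are assumed to exist.

\begin{theorem}\label{thm:main}
Let $\sample{1},\dots,\sample{N+1}\in\mathbb{R}^n$ be i.i.d., or more generally exchangeable. For every $\lambda>0$,
\begin{multline}\label{eq:main}
\Prob\left(\var_N\text{ is nonsingular and }
(\sample{N+1}-\mean_N)\tpose\var_N^{-1}(\sample{N+1}-\mean_N)\geq\lambda^2\right)\\
\leq\min\left\{1,\frac1{N+1}\floor*{\frac{n(N+1)(N^2-1+N\lambda^2)}{N^2\lambda^2}}\right\}.
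\end{multline}
\end{theorem}

\begin{remark}
The original statement assumes that $\var_N$ is nonsingular, in which case the first clause of the event can be dropped. The bound also holds if that assumption is read as conditioning; see Section~\ref{sec:applications}.
\end{remark}

For completeness we include the companion limit result, Theorem~2.2 of the same paper.

\begin{theorem}\label{thm:limit}
For fixed $n$ and $\lambda$, the bound in \eqref{eq:main} converges to $\min\{1,n/\lambda^2\}$ as $N\to\infty$. This is the best possible bound in \eqref{eq:population}.
\end{theorem}

\section{Proof of the Main Results}

Our only tool is the following well-known case of the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:rank}
Every real square matrix $\mat{A}$ satisfies $(\tr\mat{A})^2\leq\rank(\mat{A})\sum_{i,j}A_{ij}^2$.
\end{lemma}

\begin{proof}
Let $\mat{P}$ be the orthogonal projection onto the column space of $\mat{A}$. Apply Cauchy--Schwarz to $\tr\mat{A}=\tr(\mat{P}\mat{A})=\sum_{i,j}P_{ij}A_{ij}$, noting that $\sum_{i,j}P_{ij}^2=\tr\mat{P}=\rank\mat{A}$.
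\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

For $1\leq i\leq N+1$, let $\vect{m}_i$ and $\mat{C}_i$ be the empirical mean and unbiased covariance of the $N$ samples other than the $i$th. Let $J$ be the set of \emph{outliers}, that is, the indices $i$ for which $\mat{C}_i$ is nonsingular and
\[
q_i\coloneqq(\sample{i}-\vect{m}_i)\tpose\mat{C}_i^{-1}(\sample{i}-\vect{m}_i)\geq\lambda^2.
\]
By exchangeability, the probability in \eqref{eq:main} is $\Prob(N+1\in J)=\Exp|J|/(N+1)$. We bound $|J|$ for every realization of the samples.

For $i\in J$, the vector $\vect{a}_i\coloneqq\mat{C}_i^{-1}(\sample{i}-\vect{m}_i)/q_i$ satisfies
\begin{equation}\label{eq:direction}
\vect{a}_i\tpose(\sample{i}-\vect{m}_i)=1,\qquad
\vect{a}_i\tpose\mat{C}_i\vect{a}_i\leq1/\lambda^2,
\end{equation}
the quadratic form being equal to $1/q_i$. Set $\vect{a}_i\coloneqq\vect{0}$ for $i\notin J$. With $\bar{\vect{\xi}}$ the average of all $N+1$ samples, define
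\[
A_{ij}\coloneqq\vect{a}_i\tpose(\sample{j}-\bar{\vect{\xi}}),\qquad 1\leq i,j\leq N+1.
\]
This is a matrix of inner products of vectors in $\mathbb{R}^n$, so $\rank\mat{A}\leq n$.

Fix $i\in J$ and put $y_j\coloneqq\vect{a}_i\tpose(\sample{j}-\vect{m}_i)$. Then $y_i=1$, while the other $y_j$ have sum zero and sum of squares $(N-1)\vect{a}_i\tpose\mat{C}_i\vect{a}_i\leq(N-1)/\lambda^2$. Row $i$ of $\mat{A}$ consists of the $y_j$ minus their average, which is $1/(N+1)$. Hence
\[
A_{ii}=\frac{N}{N+1},\qquad
\sum_jA_{ij}^2=\sum_jy_j^2-\frac1{N+1}\leq\frac{N}{N+1}+\frac{N-1}{\lambda^2}.
\]
The rows outside $J$ vanish, so Lemma~\ref{lem:rank} gives
\[
\left(\frac{N}{N+1}\,|J|\right)^2\leq n\,|J|\left(\frac{N}{N+1}+\frac{N-1}{\lambda^2}\right),
\]
and therefore
\begin{equation}\label{eq:count}
|J|\leq\frac{n(N+1)(N^2-1+N\lambda^2)}{N^2\lambda^2}.
\end{equation}
Since $|J|$ is an integer and is at most $N+1$, this proves \eqref{eq:main}.\qed

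\subsection*{Proof of Theorem~\ref{thm:limit}}

Removing the floor changes the bound by less than $1/(N+1)$, and $n(N^2-1+N\lambda^2)/(N^2\lambda^2)$ tends to $n/\lambda^2$. This gives the limit.

The validity and sharpness of \eqref{eq:population} are due to \citet{Chen} and \citet{NavarroSharp} respectively, and can be checked without semidefinite programming. The quadratic form in \eqref{eq:population} has expectation $\tr(\var^{-1}\var)=n$, so the bound is Markov's inequality. To attain it, let $r\coloneqq\max\{n,\lambda^2\}$ and let $\vect{v}_1,\dots,\vect{v}_n$ be the columns of $\var^{1/2}$. Give mass $1/(2r)$ to each of the $2n$ points $\mean\pm\sqrt{r}\,\vect{v}_k$ and the remaining mass to $\mean$. This law has mean $\mean$ and covariance $\var$, and the quadratic form equals $r\geq\lambda^2$ with probability $n/r=\min\{1,n/\lambda^2\}$.\qed

\section{Applications}\label{sec:applications}

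\citet{Stellato} propose their inequality for outlier detection and for building uncertainty sets in robust optimization. In outlier detection, \eqref{eq:count} is also a deterministic guarantee. If each point of an arbitrary data set is tested against the mean and covariance of the remaining points, it limits the number that can be flagged.

With discrete data, $\var_N$ may be singular with positive probability, and the test is then run only when $\var_N$ is invertible. Our proof also bounds the false alarm probability conditional on this event, because it uses nothing about the vectors $\vect{a}_i$ beyond \eqref{eq:direction}. Write $p$ for the right-hand side of \eqref{eq:main}, and let $K$ be the set of indices $i$ with $\mat{C}_i$ singular. We claim that
\begin{equation}\label{eq:conditional}
|J|\leq p\,(N+1-|K|).
\end{equation}
This is clear if $J$ is empty. Otherwise, no affine hyperplane contains all the samples. For $i\in K$, choose $\vect{a}_i\neq\vect{0}$ in the kernel of $\mat{C}_i$. Then $\vect{a}_i\tpose(\sample{j}-\vect{m}_i)$ vanishes for all $j\neq i$, and hence not for $j=i$, so $\vect{a}_i$ can be scaled to satisfy \eqref{eq:direction}. The count therefore applies to $J\cup K$ and yields $|J|+|K|\leq p(N+1)$, which implies \eqref{eq:conditional} because $p\leq1$. Taking expectations and using exchangeability, we obtain
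\[
\Prob(N+1\in J)\leq p\,\Prob(\var_N\text{ is nonsingular}).
\]
Thus the conditional probability is at most $p$ whenever it is defined.

\section{Conclusions}

We have obtained the multivariate empirical Chebyshev inequality by comparing the rank, the trace and the sum of squared entries of one matrix. Each part of the bound has a visible source: the factor $n$ bounds a rank, the dependence on $N$ and $\lambda$ comes from centering a list of $N+1$ numbers, and the floor appears because outliers are counted in integers. The same count covers the case in which the empirical covariance is singular with positive probability.

\end{document}
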